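# OPTIMAL METHODS IN PREDICTION GAMES WITH ONE AND WITH TWO LISTS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A predictor holds two finite lists of binary words, all of one length. He watches an infinite sequence of 0's and 1's, and at a moment of his choosing he points to one of the lists. He loses if the digits that come next spell a word on that list. Let $v$ be the infimum of the loss probabilities that he can guarantee, by randomizing, against all sequences. Can he guarantee $v$ itself? If he can, how long must he watch?

This is one of the prediction games of Blackwell [1], who showed that every such game has a value and a good strategy for the sequence chooser. His Theorem 4 treats the predictor when there is a single list consisting of a single word: no optimal method exists unless the word is constant. The bomber likewise has no optimal strategy in the two-move lag game of Dubins [4] and Isaacs and Karlin [6]. Ferguson [5] studied extensions of that game, and Ling [7] found the values of the games whose payoff depends on two unobserved digits. Prediction games are also the subject of Matula's thesis [10], which I have not seen. The question here is how far Blackwell's Theorem 4 extends.

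It will be shown first that it extends to every single list. For a nonempty list, an optimal method exists only when the chooser can win with certainty.

With two lists, both the conclusion and the possibility of a simple criterion are lost. To each effectively closed set $K$ of sequences we shall attach a pair of lists for which an optimal method exists exactly when $K$ is uncountable. Thus the existence of an optimal method is a $\Sigma^1_1$-complete property of the pair. It cannot be decided by an algorithm, or even expressed by a formula of first-order arithmetic.

The construction also gives a lower bound on the number $\tau$ of digits observed. There is a fixed pair of lists for which the predictor can come within $\epsilon$ of the value with $E\tau=O(\epsilon^{-1}\log\epsilon^{-1})$, and for which he can also attain the value. Yet for each method attaining it there is a sequence against which $Ef(\tau)=\infty$ for every computable, nondecreasing, unbounded $f$.

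The nearest results of this kind known to me are the undecidability theorems for partially observed decision problems and games [8], [2], which rest on reductions from arithmetical problems about probabilistic automata. Two ingredients below are standard: the evaluation of Diophantine polynomials by products of matrices (see [12]), and the complexity of uncountability for effectively closed sets (see [3]). What has to be added is a way of making the mere obligation to stop detect the atoms of a measure. The words in our lists are very long, and nothing is claimed about two-list games with short words.

## II. METHODS AS SYSTEMS OF BETS

A prediction game is given by a length $L$ and finitely many functions $a_j$ on $\{0,1\}^L$. If the predictor stops after $t$ digits of $x$ and takes action $j$, he pays the chooser $a_j(x_{t+1},\dots,x_{t+L})$. These $L$ digits form the *window* at time $t$. In a game with lists, $a_j$ is the indicator of the $j$-th list.

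Write $x|t$ for the first $t$ digits of $x$, write $\emptyset$ for the empty word, and write $[s]$ for the set of sequences beginning with $s$. A *method* is a family of numbers $Q(s,j)\ge0$ with
$$\sum_{t,j}Q(x|t,j)=1\quad\text{for every }x .$$
We call $Q(x|t,j)$ the *stake* on the *bet* $j$ at time $t$. The payoff is
$$M(x,Q)=\sum_{t,j}Q(x|t,j)\,a_j(x_{t+1},\dots,x_{t+L}).$$
By Dini's theorem the first series, and hence the second, converges uniformly.

Methods are equivalent to the mixed strategies of [1]. A mixed strategy clearly gives a method. Conversely, draw a uniform number from $(0,1)$ and stop at the first pair $(t,j)$ at which the accumulated stakes exceed it. By König's lemma, each draw gives a rule with a bounded number of observations.

We use the following facts from Section II of [1]. Let $v=\inf_Q\sup_xM(x,Q)$. There is a *good* distribution $P$ on sequences, that is, one with $\int M(x,Q)\,dP\ge v$ for all $Q$. If $P$ is good and $P[s]>0$, the conditional distribution $P_s$ of the digits following $s$ is good. A method is *optimal* if $M(x,Q)\le v$ for all $x$.

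**Lemma 1.** *Let $Q$ be optimal, and let $s$ be a shortest word on which it places a positive stake. Then $Q'(s',j)=Q(ss',j)$ is an optimal method with a positive stake at time $0$.*

*Proof:* Nothing is staked on a proper initial segment of $s$. Hence $Q'$ is a method and $M(x,Q')=M(sx,Q)$.

## III. GAMES WITH ONE ACTION

**Theorem 1.** *Suppose there is only one action, with a real payoff $a$, and that an optimal method exists. Then $a(x|L)=v$ almost surely under every good $P$.*

*Proof:* By Lemma 1, take an optimal $Q$ with $\mu=Q(\emptyset)>0$. Let $a^t$ be the payoff on the window at time $t$, and let $\mathcal F_k$ be the field generated by $x|k$. Under a good $P$, the variable $M(x,Q)$ is at most $v$ and has mean at least $v$. Therefore
$$\sum_{t\ge0}Q(x|t)(a^t-v)=0\quad\text{almost surely.}\tag{1}$$

We show by induction on $k$ that $E(a^0\mid\mathcal F_k)=v$ for all good $P$. Since each $P_s$ is good, every term of (1) has nonnegative mean. The first term thus has mean zero, which is the case $k=0$.

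Assume the assertion for $k$. Applied to the distributions $P_s$, it gives $E(a^t\mid\mathcal F_{t+k})=v$. For $t\ge1$ we have $\mathcal F_{k+1}\subset\mathcal F_{t+k}$, so the $t$-th term of (1) has conditional mean zero given $\mathcal F_{k+1}$. What remains is $\mu E(a^0-v\mid\mathcal F_{k+1})=0$. This completes the induction, and $k=L$ gives the theorem.

**Corollary.** *In the game with one nonempty list, an optimal method exists if and only if some infinite sequence has all its windows on the list.*

*Proof:* If there is such a sequence, then $v=1$ and every method is optimal. Conversely, if an optimal method exists, Theorem 1 gives $v\in\{0,1\}$. The method of Lemma 1 loses with positive probability against a sequence beginning with a listed word, so $v=1$. Under a good $P$, every window is then almost surely on the list.

The condition says that the listed words contain a cycle of the de Bruijn graph. A single word does so only when it is constant, and we recover Blackwell's Theorem 4.

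## IV. LINEAR EQUATIONS ON A TREE

With more than one action, a later bet can offset an earlier one. The stakes needed for exact cancellation satisfy linear equations, and we first construct the equations that we wish to impose.

A *system* consists of a finite alphabet $\Sigma$, rational $d\times n$ matrices $A$ and $B_\sigma$ ($\sigma\in\Sigma$), and a rational vector $b$. A *solution* assigns to each word $s$ over $\Sigma$ a nonnegative vector $q(s)$, with
$$Aq(\emptyset)=b,\qquad Aq(s\sigma)=B_\sigma q(s).\tag{2}$$
Write $|q|$ for the sum of the coordinates. A solution is *$C$-tame* if $|q(\emptyset)|\le C$, if $|q(s\sigma)|\le C|q(s)|$ always, and if $\sum_k|q(\xi|k)|$ converges uniformly over all infinite sequences $\xi$ from $\Sigma$.

A set $K$ of binary sequences is *effectively closed* if it consists of the sequences having no initial segment in some recursively enumerable set $F$ of words.

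**Lemma 2.** *From a program enumerating $F$ one can compute an integer $C$ and a system, with $\{0,1\}\subset\Sigma$, having these properties.*

*(a) If $K$ carries a nonatomic probability measure, the system has a $C$-tame solution.*

*(b) Every solution $q$ determines a probability measure $\nu$ on $K$ such that, for each binary word $s$,*
$$\nu[s]^2\le3\sup_{s'}|q(ss')| ,$$
*where $s'$ ranges over the words from $\Sigma$.*

*Proof:* Let $\langle s\rangle$ be the integer with binary expansion $1s$. By the Davis–Putnam–Robinson–Matiyasevich theorem [9], we can compute an integer polynomial $p(z_0,\dots,z_h)$ such that $s\in F$ exactly when $p(\langle s\rangle,z_1,\dots,z_h)=0$ has a solution in nonnegative integers. Write $p^2=\sum_{|\alpha|\le D}c_\alpha z^\alpha$, and put $\theta=2^{-D-1}$.

Take $\Sigma=\{0,1,e_1,\dots,e_h,c\}$. The unknowns at each word are $Z_\alpha$ ($|\alpha|\le D$), $w_0,w_1,y,U,V$. Put $w=w_0+w_1$, and let primes denote values after the next letter. We impose the following rules.

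| letter | $w'$ | $y'$ | $U'$ | $V'$ |
|---|---|---|---|---|
| $\sigma\in\{0,1\}$ | $\theta w_\sigma$ | $\theta^2y$ | $\ge0$ | $\le0$ |
| $e_i$ | $\theta w$ | $\theta y$ | $\ge0$ | $\le0$ |
| $c$ | $0$ | $0$ | $\ge2U-V+w$ | $\le4V+y$ |

The letter $c$ sets $Z'=0$. For the other letters, substitute $z_0\mapsto2z_0+\sigma$ or $z_i\mapsto z_i+1$ in $z^\alpha$, expand, replace each monomial $z^\beta$ by $Z_\beta$, and multiply by $\theta$. The result is $Z'_\alpha$.

At the empty word we require $Z_\alpha=(1,0,\dots,0)^\alpha$, $w=y=1$, $U\ge0$ and $V\le0$. At every word we require $w\le\sum c_\alpha Z_\alpha$. After three nonnegative slack variables are added, these conditions have the form (2).

Let $s$ be a word of length $k$ not containing $c$, and let $\bar s$ be its subword of binary letters. Let $z(s)$ consist of $\langle\bar s\rangle$ and the numbers of occurrences of $e_1,\dots,e_h$. In any solution, at $s$,
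$$Z_\alpha=\theta^kz(s)^\alpha\le2^{D-k},\qquad y=\theta^{k+|\bar s|},\qquad V=0,\qquad w\le\theta^kp(z(s))^2.\tag{3}$$

We prove (b). For a binary word $s$ of length $k$, put $\nu[s]=\theta^{-k}w(s)$. The first row of the table shows that this defines a probability measure. If $s\in F$, append letters $e_i$ so as to reach a zero of $p$. By (3) and the second row, $w(s)=0$. Hence $\nu(K)=1$.

Now fix a binary $s$ of length $k$, with values $w,y$, and let $U_i,V_i$ be the values at $sc^{i+1}$. We have $U_0\ge w$, $V_i\le4^iy$ and $U_{i+1}\ge2U_i-V_i$. By induction,
$$U_i\ge2^iw-\tfrac12(4^i-2^i)y.\tag{4}$$
With $\zeta=2^i\theta^k$, the right side is at least $\zeta\nu[s]-\zeta^2/2$. If $\nu[s]\ge\theta^k$, choose $i\ge0$ with $\nu[s]/2<\zeta\le\nu[s]$. Then $U_i\ge\frac38\nu[s]^2$. If $\nu[s]<\theta^k$, then already $y\ge\nu[s]^2$. This proves (b).

For (a), let $\nu$ be a nonatomic probability measure on $K$. At a word $s$ of length $k$ without $c$, take $w_\sigma=\theta^k\nu[\bar s\sigma]$ and $U=V=0$. If $\nu[\bar s]>0$, then $\bar s\notin F$ and $p(z(s))^2\ge1$, so the constraint on $w$ holds.

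At the first $c$, take $U_0=w$ and $V_0=y$. While further letters $c$ follow, take $U_{i+1}=\max(0,2U_i-V_i)$, with $V_{i+1}=4V_i$ if $U_{i+1}>0$ and $V_{i+1}=0$ otherwise. Once another letter follows a $c$, take everything to be zero from then on.

This is a solution. Every coordinate at a word, slacks included, is at most a fixed multiple of the sum of the non-slack coordinates at its predecessor. This gives a constant $C$, computable from the system and independent of $\nu$. It also shows that uniform convergence need be checked only for the non-slack coordinates.

Before the first $c$, these are $O(2^{-k})$. Suppose the first $c$ follows a word $s$ of length $k$. Equality holds in (4) as long as $U_i>0$, so $(U_i,V_i)$ vanishes unless $2^i\le1+2w/y$. Since $w/y\le\theta^{-k}$, all nonzero terms occur within $O(k)$ further steps. Their sum is at most
$$2w(1+2w/y)+2y(1+2w/y)^2=12w^2/y+10w+2y.$$
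Here $w,y\le\theta^k$ and $w^2/y=\theta^{k-|\bar s|}\nu[\bar s]^2$. Because $\nu$ is nonatomic, compactness shows that $\nu[\bar s]\to0$ uniformly as $|\bar s|\to\infty$. The displayed bound therefore tends to zero, uniformly in $s$, as $k\to\infty$. Thus a late first $c$ contributes little, and an early one contributes nothing to a distant tail. The convergence is uniform.

## V. A GAME WITH TWO LISTS

Write $\Pr_x$ and $E_x$ for probability and expectation when a given method is used against $x$.

**Theorem 2.** *From a system and a positive integer $C$ one can compute a game with two lists, and its value $v$, such that the following hold.*

*(a) For $0<\epsilon<1/2$ there is a method with $M(x,Q)\le v+\epsilon$ and $E_x\tau=O(\epsilon^{-1}\log\epsilon^{-1})$ for all $x$. The constant depends only on the game.*

*(b) If the system has a $C$-tame solution, an optimal method exists.*

*(c) For every optimal method there are a solution $q$, a number $\mu>0$, and a continuous map $\xi\mapsto x(\xi)$ from $\Sigma$-sequences to binary sequences, such that*
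$$|q(s)|\le\mu^{-1}\Pr\nolimits_{x(\xi)}(\tau\ge k)\quad\text{whenever $s$ begins with }\xi|k.$$

*Proof:* We describe the game, reduce the predictor's problem to sequences of a special form, and then prove the three assertions.

**The lists.** Multiply $A$, the $B_\sigma$ and $b$ by one positive rational, so that all entries have absolute value at most $1/2$. Add a letter $*$, with $B_*=0$. Put
$$G=\max(C+1,16),\qquad\eta=G^{-4},\qquad v=1-\eta .$$
Choose a positive integer $W$ such that $\eta W$, and its product with each entry, are integers. Let $\mathcal S$ be the family of subsets of $\{1,\dots,W\}$ of size $\eta W$, and put $r=n+|\mathcal S|$.

A *symbol* is a quadruple $X=(\sigma,\rho,\kappa,\omega)$ with
$$\sigma\in\Sigma\cup\{*\},\qquad1\le\rho\le d,\qquad\kappa=\pm1,\qquad1\le\omega\le W.$$
Number the symbols $1,\dots,J$, and represent the $i$-th by the *block* $0^i10^{J+1-i}1^r$, of length $\ell=J+2+r$. A word or sequence is *regular* if it occurs in a concatenation of blocks.

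The pattern $110$ occurs exactly at the block boundaries. A regular word of length at least $\ell+2$ therefore determines its boundaries. Two regular words which overlap in $2\ell$ digits can be joined at a common boundary, so their union is regular.

Take $L=14\ell$. Irregular windows are on neither list, so the predictor wins on them. The *offset* of a regular window is the number of digits, from $0$ to $\ell-1$, that precede its first complete block. Let $X_1,\dots,X_{13}$ be its first thirteen complete symbols. The lists consist of the regular windows on which the predictor loses under the following rules.

- Action 1, at any offset, is an *opening bet*. It wins if and only if $\omega_{13}\le\eta W(1+g)$, where
$$g=-\mathbf 1[\sigma_7=*]\,\kappa_8\,b(\rho_8).$$
- Action 2 at offset $j-1$, for $1\le j\le n$, is the $j$-th *working bet*. It wins if and only if $\omega_7\le\eta W(1+g)$, where
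$$g=\kappa_1A(\rho_1,j)-\kappa_2B_{\sigma_1}(\rho_2,j).$$
- Action 2 at the offsets $n,\dots,r-1$ gives one *side bet* for each $S\in\mathcal S$. It wins if and only if $\omega_5\in S$.
- Action 2 at any other offset loses.

In both formulas $|g|\le1$. A stake spread equally over all the side bets concerning one symbol is *neutral*: exactly the fraction $\eta$ of it wins, whatever that symbol is.

For $0\le\varphi<\ell$, define $P_\varphi$ as follows. Draw independent uniform symbols $X_0,X_1,\dots$, and write the last $\varphi$ digits of the block of $X_0$, followed by the other blocks in full. Say that time $t$ belongs to *stage* $k$ if $\varphi+(k-1)\ell<t\le\varphi+k\ell$.

A bet of stage $k$ has $X_{k+1}$ as its first complete symbol. Given $X_0,\dots,X_k$, its stake is known, and it wins with probability $\eta$, or with probability $0$ if it is of the fourth kind. Thus each $P_\varphi$ guarantees the chooser $v$. Writing $I$ for the indicator that a bet wins, we have
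$$v-M(x,Q)=\sum\text{stake}\cdot(I-\eta).\tag{5}$$

**Irregular sequences.** A *plan* is a way of betting on regular sequences, of the following form. It makes an opening bet at time $0$, with stake $\mu>0$; put $m_1=\mu$. In each stage $k\ge2$ it makes working and side bets, determined by $X_1,\dots,X_k$, with total stake $m_k$. We require
$$m_k\le Gm_{k-1},\qquad\sum_{k\ge1}m_k=1 .$$
The bets of stage $k$ begin at time $t_k=\varphi+k\ell-r+1$. By then $\varphi$ and $X_1,\dots,X_k$ have been observed, so the plan can be carried out. Let $\gamma\ge0$ be the supremum of its payoff minus $v$ over regular sequences.

We extend a plan to a method by playing in *rounds*. As soon as the digits observed in the current round form an irregular word, the round is *broken*. We then begin the plan afresh on the following digits, scaled to the stake that remains. Each round uses at least the fraction $\mu$ of what remains, so the stakes sum to $1$ on every sequence.

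Consider a round with initial capital $1$ that is broken by $x_N$, so that its bets are made at times less than $N$. Let $k$ be the last stage $k\ge2$ with $t_k<N$, or let $k=1$ if there is none. Put $k^*=\max(k-3,1)$. If $a$ denotes the actual payoff of a bet, we claim that
$$\sum_{\text{bets of the round}}\text{stake}\cdot(a-v)\le\gamma-\tfrac12m_{k^*}.\tag{6}$$

If $k=1$, then $N\le3\ell$. The only bet is the opening bet, its window is irregular, and (6) holds.

Let $k\ge2$. Then $x|(N-1)$ determines $\varphi$. Let $\bar a$ be the expected payoff of a bet under $P_\varphi$, given $x|(N-1)$. On a regular continuation, the bets of the plan at times $t\ge N$ would have conditional mean $v$. Hence
$$\sum_{\text{bets of the round}}\text{stake}\cdot(\bar a-v)\le\gamma.\tag{7}$$

Call the opening bet and the bets of stages at most $k-3$ *early*. If the window of an early bet ends before $x_N$, then $a=\bar a$. Otherwise that window contains either $x|N$ or $x_{N-2\ell}\cdots x_N$. The latter word is also irregular, by the remark on overlaps. In that case $a=0$. So $a\le\bar a$ for all early bets.

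Next, $t_k\ge N-\ell$, so bets of stage $k-3$ or later are made at times $t\ge N-4\ell$. The coordinate $\omega$ that decides such a bet lies in its fifth complete block or later, and so beyond $x_N$. Thus $\bar a\ge1-2\eta$ for these bets. The same is true of the opening bet when $k\le4$, since then $N\le6\ell$.

It follows that the bets counted in $m_{k^*}$ have $a=0$ and $\bar a\ge1-2\eta$. The bets that are not early have $a-\bar a\le2\eta$ and total stake at most $3G^3m_{k^*}$. Therefore
$$\sum\text{stake}\cdot(a-\bar a)\le-(1-2\eta-6\eta G^3)\,m_{k^*}\le-\tfrac12m_{k^*}.$$
Together with (7), this proves (6).

**Proof of (a).** Take $\mu=\epsilon$ and
$$m_k=\min(Gm_{k-1},\,1-m_1-\dots-m_{k-1}),$$
and make all stakes after the opening bet neutral. Then $\gamma\le\eta\mu$. Also $m_k\ge\mu$ unless the capital is exhausted by stage $k$. By (6), a broken round that leaves some capital contributes nothing positive to $M-v$. There is at most one other round, and it contributes at most $\gamma$. Thus $M\le v+\epsilon$. In particular $v$ is the value, and the $P_\varphi$ are good.

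Every round is broken or exhausts its capital within $O(\log\epsilon^{-1})$ digits. The expected number of rounds is at most $1/\epsilon$. This proves (a).

**Proof of (b).** By (6), it suffices to find a plan with $\gamma=0$. Let $q$ be $C$-tame, and put $q=0$ on words containing $*$. Equations (2) remain true. In stage $k\ge7$, place on the working bets the vector of stakes
$$q_k=\mu\,\mathbf 1[\sigma_7=*]\,q(\sigma_8\cdots\sigma_k).$$

We hedge the opening bet in stage $8$, and each working bet of stage $k$ in stage $k+2$. At that point the number $g$ of the bet is known, and the available side bets concern the same coordinate $\omega$ as the bet itself. For each unit of the original stake, spread $\eta^{-1}-1-g$ units equally over the sets in $\mathcal S$ disjoint from $\{1,\dots,\eta W(1+g)\}$.

Whatever $\omega$ is, exactly one unit of the combined stake $\eta^{-1}-g$ wins. The bet and its hedge therefore contribute $\eta g$ to (5) per unit of original stake. The sum of these contributions is $\eta$ times
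$$-\mu\mathbf 1[\sigma_7=*]\kappa_8b(\rho_8)+\sum_{k\ge7}\Big(\kappa_{k+1}(Aq_k)(\rho_{k+1})-\kappa_{k+2}(B_{\sigma_{k+1}}q_k)(\rho_{k+2})\Big).$$
This series converges absolutely, and by (2) the whole expression telescopes to zero.

It remains to add neutral stakes so as to obtain a plan. Put $u_6=\mu$ and $u_k=|q_k|$ for $k\ge7$, so that $u_k\le Cu_{k-1}$. Define
$$R_k=\mu G^{k-1}\quad(1\le k\le6),\qquad R_k=\tfrac12R_{k-1}+4u_k/\eta\quad(k\ge7).$$
Then $R_k\ge4u_k/\eta$ for $k\ge6$, and consequently $0<R_k\le GR_{k-1}$ for all $k\ge2$. The stakes prescribed so far are $u_7$ in stage $7$, and at most $u_k+u_{k-2}/\eta$ in stage $k\ge8$. In either case they are at most $R_k$.

By tameness, $\sum R_k$ converges uniformly in the symbols. Its sum is thus bounded, and it is proportional to $\mu$. Choose $\mu$ so that the sum never exceeds $1$. Let $H_k$ be the supremum of $\sum_{i>k}R_i$ over all continuations of $X_1,\dots,X_k$. Then $H_{k-1}\ge R_k+H_k$ and $H_k\to0$. With $\lambda_k=1-m_1-\dots-m_k$, define
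$$m_k=\min(Gm_{k-1},\,\lambda_{k-1}-H_k)\qquad(k\ge2).$$

By induction, $m_k\ge R_k$ and $\lambda_k\ge H_k$. The positive numbers $m_k$ cannot grow geometrically forever, so the second alternative occurs infinitely often. Each time it gives $\lambda_k=H_k$. Hence $\sum m_k=1$. Bring the total stake of stage $k$ up to $m_k$ with a neutral stake. This does not change (5), and we have a plan with $\gamma=0$.

**Proof of (c).** By Lemma 1 we may suppose that the optimal method has a positive stake at time $0$. The assertion for the original method follows on prefixing a fixed word to $x(\xi)$.

Since each $P_\varphi$ is good, $M=v$ almost surely under it, and no stake is placed on a bet of the fourth kind. Taking $\varphi=\ell-1$ shows that action 2 has no stake at time $0$. So the opening bet at time $0$ has a stake $\mu>0$.

Now work under $P_0$. Let $q_k$ be the vector of working stakes in stage $k$, and let $\mu_k$ be the total stake on opening bets in that stage. Both are functions of $X_1,\dots,X_k$, and $\mu_0=\mu$. The sum (5) vanishes almost surely. For $k\ge7$ and $1\le i\le d$, multiply it by $\kappa_{k+1}\mathbf 1[\rho_{k+1}=i]$ and take the conditional expectation given $X_1,\dots,X_k$.

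A bet of stage $k'>k$ contributes zero, as is seen by conditioning first on $X_1,\dots,X_{k'}$. The stakes of all other bets are known. Among them, side bets and bets already decided contribute zero, because their outcomes are independent of $(\kappa_{k+1},\rho_{k+1})$. For the rest, averaging over the deciding coordinate $\omega$ replaces $I-\eta$ by $\eta g$, and only a term of $g$ containing $\kappa_{k+1}$ survives. We obtain
$$Aq_k=B_{\sigma_k}q_{k-1}+\mathbf 1[\sigma_k=*]\,\mu_{k-7}\,b.\tag{8}$$
This holds for every choice of $X_1,\dots,X_k$, since each has positive probability.

Let $x(\xi)$ be the concatenation of the blocks with $(\rho,\kappa,\omega)=(1,1,1)$ throughout, with $\sigma_1=\dots=\sigma_7=*$, and with $\sigma_{7+i}=\xi_i$. Along it put $q(\xi|k)=q_{7+k}/\mu$. Since $B_*=0$, equation (8) says that $q$ is a solution.

If $s$ begins with $\xi|k$, then $\mu|q(s)|$ is a sum of stakes placed at times at least $k$, along a sequence having the same first $k$ digits as $x(\xi)$. It is therefore at most $\Pr_{x(\xi)}(\tau\ge k)$. This completes the proof.

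## VI. EXISTENCE OF OPTIMAL METHODS AND THE TIME THEY REQUIRE

For an effectively closed set $K$, given by a program, let $\Gamma(K)$ be the game obtained from Lemma 2 and Theorem 2.

We use two classical results of Kleene on recursive trees of finite sequences of natural numbers [11, Chapter 16]. First, the property of having an infinite branch is $\Sigma^1_1$-complete. Second, there is a recursive tree that has an infinite branch but no hyperarithmetic one. The hyperarithmetic functions form a countable class, which contains the computable functions and everything arithmetically definable from one of its members.

**Theorem 3.** *The game $\Gamma(K)$ has an optimal method if and only if $K$ is uncountable. The set of pairs of lists for which an optimal method exists is $\Sigma^1_1$-complete under computable many-one reductions.*

*Proof:* An uncountable closed set contains a copy of the Cantor set, and so carries a nonatomic probability measure. Lemma 2(a) and Theorem 2(b) then give an optimal method.

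Conversely, given an optimal method, Theorem 2(c) and Lemma 2(b) give a probability measure $\nu$ on $K$ with
$$\nu[\xi|k]^2\le3\mu^{-1}\Pr\nolimits_{x(\xi)}(\tau\ge k)\tag{9}$$
for every binary $\xi$ and every $k$. The right side tends to zero, because the predictor must stop. So $\nu$ has no atoms, and $K$ is uncountable.

Now let $T$ be a recursive tree. Read a binary sequence from the left in groups $0^{n_i}1\beta_i$, where $\beta_i$ is an arbitrary digit. Let $K_T$ consist of the sequences for which $(n_1,\dots,n_i)\in T$ whenever the $i$-th group is completed. This set is effectively closed, uniformly in $T$. Only countably many sequences have finitely many groups, while an infinite branch of $T$ allows every choice of the $\beta_i$. Hence $K_T$ is uncountable exactly when $T$ has an infinite branch. This proves hardness.

Finally, by uniform convergence, the statement that $Q$ is a method is arithmetical in $Q$, and $\sup_xM(x,Q)$ is a limit of maxima of finite sums. The method is optimal exactly when this number is at most the corresponding number for every method with finitely many nonzero stakes, all rational. Optimality is thus arithmetical in $Q$, and the existence of an optimal method is $\Sigma^1_1$.

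**Theorem 4.** *There is a game with two lists which has the methods of Theorem 2(a), which has an optimal method, and in which, for every optimal method, some sequence $x$ satisfies*
$$E_xf(\tau)=\infty$$
*simultaneously for all nondecreasing, unbounded, hyperarithmetic functions $f:\mathbb N\to\mathbb N$.*

*Proof:* Let $T$ have an infinite branch but no hyperarithmetic one, and take the game $\Gamma(K_T)$. By Theorem 3 it has an optimal method. Fix any such method, let $\nu$ be as in (9), and let $Y\subset K_T$ be the support of $\nu$. For $f$ as in the statement and a positive integer $c$, put
$$Y(f,c)=\{\xi\in Y:\ E_{x(\xi)}f(\tau)\le c\}.$$
The expectation is a sum of nonnegative continuous functions of $\xi$, so this set is closed. There are countably many such sets. By Baire's theorem, it suffices to show that each has empty interior in $Y$.

Suppose that $Y(f,c)$ contains a nonempty set $Y\cap[s]$, and let $\nu'$ be $\nu$ conditioned on $[s]$. If $\nu'[s']>0$, then $[s']$ meets $Y\cap[s]$. By (9) and Markov's inequality,
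$$f(|s'|)\,\nu'[s']^2\le\frac{3c}{\mu\,\nu[s]^2}\quad\text{for every binary word }s'.$$
Fix an integer exceeding the right side. From it and $f$ we can compute integers $0=k_0<k_1<\cdots$ such that $\nu'[s']\le2^{-k_i-i-2}$ whenever $|s'|=k_{i+1}$.

The sequences vanishing in all positions $k_i+1,\dots,k_{i+1}$ form $2^{k_i}$ cylinders of that length, so they have $\nu'$-measure at most $2^{-i-2}$. These bounds sum to $1/2$. Some sequence of $K_T$ therefore has a 1 in each of these intervals. It has infinitely many groups, and since a group contains at most two 1's, its exponents satisfy $n_i\le k_{2i}$.

The subtree of $T$ defined by these bounds is infinite, finitely branching and recursive in $f$. Its leftmost infinite branch is arithmetical in $f$, and hence hyperarithmetic. This contradicts the choice of $T$, and the theorem is proved.
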